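\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Tp}{\mathcal T_+}
\newcommand{\Tm}{\mathcal T_-}
\DeclareMathOperator{\conv}{conv}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1\textwidth}}

\title{A Short Proof of Polylogarithmic Convergence of Large Stepsize\\ Gradient Descent for Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
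\maketitle

\begin{abstract}
Gong and Li proved that gradient descent with a large constant stepsize $\eta$ reaches loss $1/\eta$ on separable logistic regression within $C(\ln\eta)^p$ steps, with an exponent $p$ determined by the margin and the rank. We give a short, self-contained proof of their theorem, with the same exponent, prefactor, and stepsize threshold. The main step cuts an interval of iterations in two. An explicit potential shrinks on the first piece, and the second piece has room for fewer mutually separated update directions. Pascal's rule then bounds the number of steps by a multiple of a binomial coefficient. This bound is somewhat stronger than the original: the sample size appears only in an additive term and is absent from the stepsize condition.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient descent (GD) with a constant stepsize $\eta>0$ minimizes a function $L:\mathbb R^d\to\mathbb R$ through the iteration
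\begin{equation}
 \bw_{t+1}:=\bw_t-\eta\nabla L(\bw_t),\qquad t=0,1,2,\ldots.
 \tag{GD}\label{eq:gd}
\end{equation}
Textbook analyses take $\eta$ small enough that each step lowers the loss \citep{nesterov}. Neural network training often violates this condition and succeeds anyway, with a loss that rises and falls along the way \citep{cohen}.

A basic model for this behavior is logistic regression on linearly separable examples $(\bx_i,y_i)_{i=1}^n$ in $\mathbb R^d\times\{\pm1\}$, where
\begin{equation}
 L(\bw):=\frac1n\sum_{i=1}^n\ell(\ip{\bz_i}{\bw}),
 \qquad \ell(s):=\ln(1+e^{-s}),\qquad \bz_i:=y_i\bx_i.
 \label{eq:loss}
\end{equation}
The oscillations stop for good once the loss is at most $1/\eta$, so the question is how long that takes. For a fixed sample size and margin, \citet{wu} obtained a bound of $O(\eta)$ steps, and \citet{crawshaw} removed the dependence on $\eta$ in the plane. Bounds polylogarithmic in $\eta$ and valid in every dimension were then found by \citet{gong} and by \citet{wen}.

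Both polylogarithmic bounds rest on multilevel constructions. Gong and Li follow the drift of running averages to build nested intervals, which they count using integrals of truncated exponentials. Wen et al.\ repeatedly project the data and discard examples, which requires them to analyze a wider class of perturbed dynamics. This paper shows that a single cut, applied inductively, is enough.

\begin{itemize}[leftmargin=*]
 \item \textbf{A simpler proof.} We prove the main theorem of \citet{gong} with its original constants (Theorem~\ref{thm:main}). One convexity inequality (Lemma~\ref{lem:basic}) suggests a potential for intervals of steps. The potential tells us where to cut an interval and also bounds the intervals that we leave uncut (Lemma~\ref{lem:split}). The count is then Pascal's rule (Lemma~\ref{lem:count}). No outside result on GD is needed.
 \item \textbf{A sharper bound.} In the estimate that the proof produces (Theorem~\ref{thm:binomial}), the sample size no longer multiplies the power of $\ln\eta$, and the stepsize condition does not involve it.
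\end{itemize}

\paragraph{Notation.}
Norms and inner products are Euclidean, and $\conv$ denotes the convex hull. An \emph{interval} is a nonempty finite set of consecutive integers. A maximum over the empty set is $-\infty$.

\subsection{Related Work}
\label{sec:related}

\paragraph{Polylogarithmic transition times.}
The closest work is \citet{gong}, and we keep its geometric idea: an average of past update directions has small inner product with the current one, and the data leave room for only a few such directions. The second fact is their Lemma~3.3, which we reprove as Lemma~\ref{lem:width}. We also take from them the notation for the updates, the separate count of steps with a negative margin, the use of the large first step to save a logarithm, the final case distinction on $\ln\eta$, and the argument for large margins. Our inequality \eqref{eq:key} extends an estimate in their Lemma~3.1 from the origin to other base points. The new ingredients are this extension, the potential, and the two-way split.

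\citet{wen} bound the time to reach loss $1/(8\eta)$ by $O((\ln\eta)^{\max\{r-2,0\}})$ for data of rank $r$, using induction on the rank. They also show that the exponent $\min\{n,d\}-2$ is attained in the worst case for small margins. \citet{musat} show that on each fixed dataset the transition time stays bounded as $\eta\to\infty$. Their stepsize threshold depends on a further quantity of the data besides the sample size and the margin.

\paragraph{Perceptron arguments.}
We bound the sum of the update coefficients by the argument of \citet{novikoff}. Variants of it have been applied to large stepsize GD by \citet{wu} and \citet{musat}. A bound of the same size that needs no auxiliary time horizon already appears in \citet{wen}.

\paragraph{Classical tools.}
The induction in Lemma~\ref{lem:count} follows the pattern by which \citet{erdos} bounded Ramsey numbers. The rank bound in Lemma~\ref{lem:width} is a version of the fact that pairwise obtuse vectors in an open half-space are linearly independent \citep[Section~10.1]{humphreys}.

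\section{Main Results}
\label{sec:main}

Throughout, \eqref{eq:gd} is run on the loss \eqref{eq:loss} from $\bw_0=\mathbf 0$, under the usual condition on the data.

\begin{assumption}[Norm and margin]
\label{ass:data}
There are $\gamma\in(0,1]$ and a unit vector $\bw_*$ such that $\norm{\bz_i}\le1$ and $\ip{\bz_i}{\bw_*}\ge\gamma$ for all $i$.
\end{assumption}

Let $r$ be the dimension of the span of $\bz_1,\ldots,\bz_n$. The \emph{phase transition time} is
\[
 \tau:=\inf\{t\ge0:\ L(\bw_t)\le1/\eta\}.
\]
Given a parameter $h\ge2$, put
\begin{equation}
 \theta:=\frac{\gamma^2}{h},\qquad
 \nu:=\max\Big\{0,\ \min\Big\{r,\ \Big\lfloor\gamma^{-2}+\frac{\gamma^{-2}-1}{h-1}\Big\rfloor\Big\}-2\Big\}.
 \label{eq:nu}
\end{equation}
The constants of \citet{gong} are obtained by choosing $h:=\lceil\ln(16\gamma^{-2})\rceil$ and setting
\begin{align*}
 p&:=\nu+\Big\lceil\frac{\nu\ln(18h\gamma^{-2}/\nu)}{\ln\max\{2,\nu\}}\Big\rceil
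 \ \text{ if }\nu\ge1,\qquad p:=0\ \text{ if }\nu=0,\\
 C&:=80\gamma^{-4}h\big(n+h\ln(4\gamma^{-2})\big),\\
 \eta_0&:=\lceil128K(1+\ln K)\rceil,\qquad K:=e^4+h\gamma^{-2}+p+\ln(2\gamma^{-2}C).
\end{align*}

\begin{theorem}[{\citealp[Theorem~2.2]{gong}}]
\label{thm:main}
Under Assumption~\ref{ass:data}, the following hold with these constants.
\begin{enumerate}[label=(\roman*),leftmargin=*]
 \item \textbf{Phase transition.} For $\gamma<1/\sqrt2$ and $\eta\ge\eta_0$, we have $\tau\le C(\ln\eta)^p$. For $\gamma\ge1/\sqrt2$ and $\eta\ge64n^2$, we have $\tau\le1$.
 \item \textbf{The stable phase.} For every $\eta>0$ and $t\ge\tau$, we have $L(\bw_{t+1})\le L(\bw_t)$.
\end{enumerate}
\end{theorem}

In particular, if $\gamma<1/\sqrt2$ and $0<\epsilon\le1/\eta_0$, the stepsize $\eta=1/\epsilon$ gives $L(\bw_t)\le\epsilon$ for all $t\ge C\ln^p(1/\epsilon)$.

The substance of the theorem is the first claim of part~(i). The other two claims take a few lines each and are proved in Appendix~\ref{app:main}; part~(ii) is due to \citet{wu}. We deduce the first claim from the following estimate.

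\begin{theorem}[Binomial bound]
\label{thm:binomial}
Let Assumption~\ref{ass:data} hold with $\gamma<1/\sqrt2$, let $h\ge2$ be arbitrary, and define $\theta$ and $\nu$ by \eqref{eq:nu}. If $\eta\ge2$ and $4\ln\eta\le\theta\eta$, then
\begin{equation}
 \tau\le\frac{4n}{\gamma^2}
 +\frac{6\ln(16\gamma^{-2})}{\theta^2}\binom{\lceil\theta^{-1}\ln\eta\rceil+\nu}{\nu}.
 \label{eq:binomial}
\end{equation}
\end{theorem}

\paragraph{Comparisons with prior results.}
\citet{gong} pass through the intermediate bound $C(6\theta^{-1}\ln\eta)^\nu/\nu!$. It has the same degree in $\ln\eta$ as \eqref{eq:binomial}, but its leading coefficient grows linearly with $n$. The upper bound of \citet{wen} does not imply Theorem~\ref{thm:main}, since its exponent is not capped in terms of the margin and it is stated with unspecified constants depending on $n$ and $\gamma$. Table~\ref{tab:comparison} compares the three arguments.

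\begin{table}[t]
\centering
\caption{How the three polylogarithmic upper bounds are proved.}
\label{tab:comparison}
\vspace{0.5em}
\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}P{0.12}P{0.29}P{0.27}P{0.22}@{}}
\toprule
 & \citet{gong} & \citet{wen} & This paper\\
\midrule
Coefficient sum & split comparator, up to a horizon that is later removed & distance to a comparator & norm of the iterate\\
Recursion & root and refinement partitions driven by running averages & projected dynamics with offsets and error terms & one cut into two pieces\\
Base case & separate descent estimate for $1/L$ & rank-one projected dynamics & telescoping sum\\
Count & integrals of truncated exponentials & $O(\ln\eta)$ pieces per level & Pascal's rule\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.}
We do not lower the degree in $\ln\eta$ below what was known. For $d=2$, the bound of \citet{crawshaw} has a better dependence on $\gamma$ than \eqref{eq:binomial}.

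\section{Analysis}
\label{sec:analysis}

We first prove Theorem~\ref{thm:binomial}, working under its hypotheses, and then check that it gives the constants of Theorem~\ref{thm:main}. Write $\Lambda:=\ln\eta$, and note that $\theta\le\gamma^2/2<1/4$. The plan is to attach two numbers to each interval of steps and to cut the interval so that each piece improves one of them.

\subsection{One inequality before the phase transition}
\label{sec:geometry}

Define
\[
 q_{i,t}:=-\ell'(\ip{\bz_i}{\bw_t})=\frac1{1+e^{\ip{\bz_i}{\bw_t}}},\qquad
 \mu_t:=\frac\eta n\sum_iq_{i,t},\qquad
 \bv_t:=\frac{\sum_iq_{i,t}\bz_i}{\sum_iq_{i,t}},\qquad
 S_t:=\sum_{k<t}\mu_k.
\]
Then $\bw_{t+1}=\bw_t+\mu_t\bv_t$, where $0<\mu_t<\eta$ and $\mu_0=\eta/2$. Every $\bv_t$ lies in $\conv\{\bz_1,\ldots,\bz_n\}$, and every vector $\bu$ in this hull has $\norm{\bu}\le1$ and $\ip{\bu}{\bw_*}\ge\gamma$. It helps to view $S_t$ as a clock on which the iterates move with speed at most one.

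Let $\Tp$ consist of the steps $t<\tau$ with $\ip{\bz_i}{\bw_t}\ge0$ for all $i$, and let $\Tm$ consist of the other steps $t<\tau$. Since $L(\bw_0)=\ln2>1/\eta$, we have $0\in\Tp$.

\begin{lemma}[Trajectory bounds]
\label{lem:basic}
For all $a\in\Tp$ and $t<\tau$,
\begin{equation}
 \ip{\bw_t-\bw_a}{\bv_t}<\ln(2\mu_a).
 \label{eq:key}
\end{equation}
In particular $\ln(2\mu_a)>0$ for $a\in\Tp$. Moreover, $\tau$ is finite and
\begin{equation}
 S_\tau\le2\eta\gamma^{-2},\qquad |\Tm|\le4n\gamma^{-2},\qquad |\Tp|\le4\eta\gamma^{-2}.
 \label{eq:budget}
\end{equation}
\end{lemma}

\begin{proof}
Consider the shifted margins $s_i:=\ip{\bz_i}{\bw_a}+\ln(2\mu_a)$. As $\ip{\bz_i}{\bw_a}\ge0$, we have $e^{-\ip{\bz_i}{\bw_a}}\le2q_{i,a}$, so $\ell(s_i)\le e^{-s_i}\le q_{i,a}/\mu_a$. Average over $i$, and bound each $\ell(s_i)$ from below by the tangent of the convex function $\ell$ at $\ip{\bz_i}{\bw_t}$:
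\[
 \frac1\eta\ \ge\ \frac1n\sum_i\ell(s_i)
 \ \ge\ L(\bw_t)+\frac{\mu_t}{\eta}\Big(\ip{\bw_t-\bw_a}{\bv_t}-\ln(2\mu_a)\Big).
\]
Since $L(\bw_t)>1/\eta$, this proves \eqref{eq:key}. The case $t=a$ gives $\ln(2\mu_a)>0$.

The case $a=0$ gives $\ip{\bw_t}{\bv_t}<\Lambda\le\eta/2$, so $\norm{\bw_{t+1}}^2-\norm{\bw_t}^2\le\eta\mu_t+\mu_t^2\le2\eta\mu_t$ for $t<\tau$. For every integer $T\le\tau$ it follows that
\[
 \gamma^2S_T^2\le\ip{\bw_T}{\bw_*}^2\le\norm{\bw_T}^2\le2\eta S_T,
\]
and thus $S_T\le2\eta\gamma^{-2}$. On $\Tp$ we have $\mu_t>1/2$. On $\Tm$ some $q_{i,t}$ exceeds $1/2$, so $\mu_t>\eta/(2n)$. Hence $\tau$ is finite and \eqref{eq:budget} holds.
\end{proof}

\subsection{Splitting an interval}
\label{sec:split}

It remains to improve the bound on $|\Tp|$. From now on all intervals lie in $\{0,\ldots,\tau-1\}$. The \emph{width} $\omega(I)$ of an interval $I$ is the largest $m$ for which there are
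\[
 \bu_1,\ldots,\bu_m\in\conv\{\bv_t:t\in I\}
 \qquad\text{with}\qquad \ip{\bu_i}{\bu_k}\le\theta\quad(i\ne k).
\]

\begin{lemma}[Bounded width]
\label{lem:width}
Every interval satisfies $1\le\omega(I)\le\nu+2$.
\end{lemma}

\begin{proof}
A single vector always qualifies. For any $\bu_1,\ldots,\bu_m$ as above,
\[
 m^2\gamma^2\le\norm{\bu_1+\cdots+\bu_m}^2\le m+m(m-1)\theta,
 \qquad\text{so}\qquad
 m\le\frac{1-\theta}{\gamma^2-\theta}=\gamma^{-2}+\frac{\gamma^{-2}-1}{h-1}.
\]
Next, write a nontrivial linear combination of the $\bu_i$ as $\bu_+-\bu_-$, where $\bu_\pm$ are nonnegative combinations over disjoint index sets, with coefficient sums $c_\pm$. Then
\[
 \norm{\bu_+-\bu_-}^2=\norm{\bu_++\bu_-}^2-4\ip{\bu_+}{\bu_-}
 \ge\gamma^2(c_++c_-)^2-4\theta c_+c_->0,
\]
because $\theta<\gamma^2$. So the $\bu_i$ are linearly independent, and $m\le r$.
\end{proof}

The second number is our potential. The \emph{reach} of an interval $I$ with last step $b$ is
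\[
 \rho(I):=\max_{a\in I\cap\Tp}\big\{\theta(S_b-S_a)-\ln(2\mu_a)\big\}.
\]
It cannot increase when we pass to a subinterval. As the next proof shows, one chord of the trajectory has small inner product with all updates in the last $\rho(I)$ units of clock time.

\begin{lemma}[Splitting]
\label{lem:split}
Let $I$ be an interval.
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
 \item If $\rho(I)\le1$, then $|I\cap\Tp|\le6/\theta$.
 \item If $\rho(I)>0$, then $I$ can be cut into an interval $I'$ followed by an interval $I''$ such that
 \[
  \rho(I')\le e^{-\theta}\rho(I)\qquad\text{and}\qquad\omega(I'')\le\omega(I)-1.
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b:=\max I$ and $\rho:=\rho(I)$.

(i) For $a\in I\cap\Tp$, the hypothesis and the inequality $\theta\mu_a\le e^{\theta\mu_a}-1$ give
\[
 1\le2e\,\mu_a\,e^{\theta(S_a-S_b)}
 \le\frac{2e}{\theta}\Big(e^{\theta(S_{a+1}-S_b)}-e^{\theta(S_a-S_b)}\Big).
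\]
The differences in parentheses are positive, and their sum over all $a<b$ is at most one. Adding the step $b$, we get $|I\cap\Tp|\le1+2e/\theta\le6/\theta$.

(ii) Let $a$ attain the maximum defining $\rho$, and set
\[
 I':=\{t\in I:\ S_b-S_t>\rho\},\qquad I'':=\{t\in I:\ S_b-S_t\le\rho\}.
\]
Both sets are nonempty: $b\in I''$, and $a\in I'$ because $0<\rho<\theta(S_b-S_a)$. Replacing $b$ by the last step of $I'$ lowers every term of the maximum by more than $\theta\rho$. Hence $\rho(I')\le(1-\theta)\rho\le e^{-\theta}\rho$.

For $t\in I''$ we have $\norm{\bw_b-\bw_t}\le S_b-S_t\le\rho$, so \eqref{eq:key} gives
\[
 \ip{\bw_b-\bw_a}{\bv_t}=\ip{\bw_b-\bw_t}{\bv_t}+\ip{\bw_t-\bw_a}{\bv_t}
 <\rho+\ln(2\mu_a)=\theta(S_b-S_a).
\]
The vector $\bu:=(\bw_b-\bw_a)/(S_b-S_a)$ therefore has inner product at most $\theta$ with every element of $\conv\{\bv_t:t\in I''\}$. It is also a convex combination of $\bv_a,\ldots,\bv_{b-1}$. Appending $\bu$ to a family that attains $\omega(I'')$ shows that $\omega(I)\ge\omega(I'')+1$.
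\end{proof}

\subsection{Counting steps}
\label{sec:count}

\begin{lemma}
\label{lem:count}
Let $j,k\ge0$ be integers. If $\rho(I)\le e^{j\theta}$ and $\omega(I)\le k+1$, then
\[
 |I\cap\Tp|\le\frac6\theta\binom{j+k}{k}.
\]
\end{lemma}

\begin{proof}
We use induction on $j+k$. If $\rho(I)\le1$, apply Lemma~\ref{lem:split}(i). Otherwise $j\ge1$, and Lemma~\ref{lem:split}(ii) cuts $I$ into $I'$ and $I''$. Since $1\le\omega(I'')\le k$, we also have $k\ge1$. Neither reach nor width increases on subintervals, so $I'$ satisfies the hypotheses for $(j-1,k)$ and $I''$ satisfies them for $(j,k-1)$. Therefore
\[
 |I\cap\Tp|\le\frac6\theta\binom{j+k-1}{k}+\frac6\theta\binom{j+k-1}{k-1}=\frac6\theta\binom{j+k}{k}.\qedhere
\]
\end{proof}

\subsection{Completing the proof}
\label{sec:completion}

Applied to all of $\{0,\ldots,\tau-1\}$, Lemma~\ref{lem:count} already gives a bound of degree $\nu+1$ in $\Lambda$. The large first step saves one degree.

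\begin{proof}[Proof of Theorem~\ref{thm:binomial}]
By Lemma~\ref{lem:basic}, every interval has reach at most $\theta S_\tau\le2\theta\eta\gamma^{-2}\le\eta$. On the other hand, for $1\le b<\tau$ the term $a=0$ shows that
\[
 \rho(\{0,\ldots,b\})\ge\theta\eta/2-\Lambda\ge\theta\eta/4.
\]
We may therefore apply Lemma~\ref{lem:split}(ii) to $\{0,\ldots,\tau-1\}$, then to its first piece, and so on, until only $\{0\}$ is left. The reaches of the intervals that get cut lie in $[\theta\eta/4,\,2\theta\eta\gamma^{-2}]$, and each is at most $e^{-\theta}$ times the previous one. So there are at most $1+\theta^{-1}\ln(8\gamma^{-2})$ cuts. As $2\theta<\ln2$, they produce at most $\theta^{-1}\ln(16\gamma^{-2})$ pieces, including $\{0\}$.

Every piece other than $\{0\}$ is the second piece of a cut, so its width is at most $\nu+1$ by Lemma~\ref{lem:width}. With $j:=\lceil\Lambda/\theta\rceil$, Lemma~\ref{lem:count} shows that it contains at most $\frac6\theta\binom{j+\nu}{\nu}$ steps of $\Tp$. The same is trivially true of $\{0\}$. Summing over the pieces and adding $|\Tm|\le4n\gamma^{-2}$ gives \eqref{eq:binomial}.
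\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for $\gamma<1/\sqrt2$]
Only a comparison of constants is left. Here $h\ge4$ and $\nu\le2\gamma^{-2}\le1/\theta$, so $p\ge\nu$ and $K\ge1/\theta$. From $\eta\ge128K(1+\ln K)$ we get $\Lambda>4$ and
\[
 \Lambda=\ln\frac{\eta}{8K}+\ln(8K)\le\frac{\eta}{8K}+3(1+\ln K)\le\frac{\eta}{4K}\le\frac{\theta\eta}{4}.
\]
Thus the hypotheses of Theorem~\ref{thm:binomial} hold. We also have $C\ge8n\gamma^{-2}+6\theta^{-2}\ln(16\gamma^{-2})$ and $\lceil\Lambda/\theta\rceil+\nu\le2\Lambda/\theta$. Hence \eqref{eq:binomial} and \eqref{eq:budget} give, respectively,
\[
 \tau\le C\,\frac{(2\Lambda/\theta)^\nu}{\nu!}
 \qquad\text{and}\qquad
 \tau\le4\gamma^{-2}(n+\eta)\le Ce^{\Lambda}.
\]
If $\nu=0$, the first bound is the claim. If $\nu>\Lambda$, the second suffices, because $e^\Lambda\le\Lambda^\nu\le\Lambda^p$. If $1\le\nu\le\Lambda$, then $\nu!\ge(\nu/e)^\nu$ and the definition of $p$ turn the first bound into
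\[
 \tau\le C\Lambda^\nu\Big(\frac{18h\gamma^{-2}}{\nu}\Big)^{\nu}
 \le C\Lambda^\nu\max\{2,\nu\}^{p-\nu}\le C\Lambda^p.\qedhere
\]
\end{proof}

\paragraph{Remark.}
The right side of \eqref{eq:key} is $\ln(2\mu_a)$, where \citet{gong} use $\ln\eta$. It shrinks with the update coefficient, so the splitting can continue down to intervals whose count does not depend on $\eta$. This is why we need neither prefixes of length about $\Lambda/\theta$ nor a separate analysis of the loss on terminal intervals.

\section{Conclusion}
\label{sec:conclusion}

The polylogarithmic transition bound of \citet{gong} follows from one convexity inequality, a bound on the number of separated directions, and a two-way split counted by Pascal's rule. The argument also confines the sample size to an additive term. It leaves open the best dependence on $\gamma$ of the coefficient in \eqref{eq:binomial}.

\subsection*{AI use statement}
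An AI system developed the proof and wrote this paper.

\begin{thebibliography}{10}

\bibitem[Cohen et~al.(2021)]{cohen}
J.~M. Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar.
Gradient descent on neural networks typically occurs at the edge of stability.
In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Crawshaw and Liu(2026)]{crawshaw}
M.~Crawshaw and M.~Liu.
Tight bounds for logistic regression with large stepsize gradient descent in low dimension.
In \emph{Conference on Learning Theory}, PMLR 336:1575--1610, 2026.

\bibitem[Erd\H{o}s and Szekeres(1935)]{erdos}
P.~Erd\H{o}s and G.~Szekeres.
A combinatorial problem in geometry.
\emph{Compositio Mathematica}, 2:463--470, 1935.

\bibitem[Gong and Li(2026)]{gong}
X.~Gong and A.~Li.
Improved convergence of large stepsize gradient descent for logistic regression.
arXiv:2610.06675, 2026.

\bibitem[Humphreys(1972)]{humphreys}
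J.~E. Humphreys.
\emph{Introduction to Lie Algebras and Representation Theory}.
Springer, 1972.

\bibitem[Musat and Boumal(2026)]{musat}
A.-A. Musat and N.~Boumal.
Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression.
arXiv:2610.26748, 2026.

\bibitem[Nesterov(2018)]{nesterov}
Y.~Nesterov.
\emph{Lectures on Convex Optimization}.
Springer, second edition, 2018.

\bibitem[Novikoff(1962)]{novikoff}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, 12:615--622, 1962.

\bibitem[Wen et~al.(2026)]{wen}
H.~Wen, K.~Wen, and J.~Teng.
Tight transition time bounds for separable logistic regression at the edge of stability.
arXiv:2610.01459, 2026.

\bibitem[Wu et~al.(2024)]{wu}
J.~Wu, P.~L. Bartlett, M.~Telgarsky, and B.~Yu.
Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency.
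In \emph{Conference on Learning Theory}, PMLR 247:5019--5073, 2024.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

We prove the two remaining claims of Theorem~\ref{thm:main}. The quantities $q_{i,t}$, $\mu_t$, and $\bv_t$ are those of Section~\ref{sec:geometry}, and their definitions make sense for all $\gamma$ and $\eta$.

\subsection{The large-margin case}

Let $\gamma^2\ge1/2$ and $\eta\ge64n^2$. From $2\le4\gamma^2\le\norm{\bz_i+\bz_k}^2\le2+2\ip{\bz_i}{\bz_k}$ we get $\ip{\bz_i}{\bz_k}\ge0$ for all $i,k$. Since $\bw_1=\frac{\eta}{2n}\sum_k\bz_k$, every $i$ satisfies
\[
 \ip{\bz_i}{\bw_1}\ge\frac{\eta}{2n}\norm{\bz_i}^2\ge\frac{\eta}{4n}\ge2\sqrt\eta\ge\ln\eta.
\]
Hence $L(\bw_1)\le\ell(\ln\eta)\le1/\eta$, and $\tau\le1$. \qed

\subsection{The stable phase}

Suppose $L(\bw_t)\le1/\eta$. Since $\ell(\ip{\bz_i}{\bw_t})=-\ln(1-q_{i,t})\ge q_{i,t}$, we have $\mu_t\le\eta L(\bw_t)\le1$. The step changes the $i$th margin by $\delta_i:=\mu_t\ip{\bz_i}{\bv_t}$, where $|\delta_i|\le\mu_t\norm{\bv_t}\le1$. It therefore changes the $i$th loss term by
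\[
 \ln\big(1+q_{i,t}(e^{-\delta_i}-1)\big)\le q_{i,t}(e^{-\delta_i}-1)\le q_{i,t}(\delta_i^2-\delta_i).
\]
Averaging over $i$ gives
\[
 L(\bw_{t+1})-L(\bw_t)\le\frac{\mu_t}{\eta}\,(\mu_t^2-\mu_t)\norm{\bv_t}^2\le0.
\]
In particular $L(\bw_{t+1})\le1/\eta$, so induction from $t=\tau$ proves Theorem~\ref{thm:main}(ii). \qed

\end{document}
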